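\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\def\hat{\widehat}
\def\Ex{\mathbb{E}}
\def\Add{\mathcal{A}}
\def\EE{\mathcal{E}}
\def\HH{\mathcal{H}}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{A Kiefer--Wolfowitz Theorem and Uniform Rates\\ for Likelihood Ratio Ordered Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that we observe $n$ independent copies of a random pair $(X,Y)$ whose conditional distributions $Q_x$ of $Y$ increase with $x$ in likelihood ratio order. M\"osching and D\"umbgen proposed an empirical likelihood estimator for this model which involves no tuning parameter. We determine its uniform rates of convergence when the copula density is smooth and strictly totally positive. Up to logarithmic factors, the estimated joint distribution function is within $n^{-2/3}$ of the empirical one on compact subsets of the interior, and within $n^{-8/15}$ everywhere. In particular, it satisfies Donsker's theorem. In the interior, the conditional distribution functions converge uniformly at rate $n^{-1/3}$, and every single estimated point mass has a relative error of the same order. The exponents $2/3$ and $1/3$ are exact. As a consequence, the estimator resolves $Q_x$ down to the scale $n^{-1}$, whereas the estimator under the usual stochastic order breaks down below the scale $n^{-2/3}$.
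\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a random pair $(X,Y)$ with distribution $R$, and let $Q_x$ be the conditional distribution of $Y$, given $X=x$. The family $(Q_x)_x$ increases in likelihood ratio order if and only if $R$ is totally positive of order two (TP2), see \cite{DM23}. \cite{MD24} estimate $R$ by maximizing the likelihood over all TP2 distributions on the grid spanned by the observations. They show that there is a unique maximizer $\hat R$ and explain how to compute it. In their simulations, the resulting estimates of $Q_x$ are much smoother, and away from the boundary more accurate, than estimates which use the stochastic order only. Their paper contains no asymptotic theory. This leaves two questions: how accurate is $\hat R$, and what is gained by the stronger constraint?

For the stochastic order, the estimator is a family of univariate isotonic regressions \citep{HZG21}, and \cite{MD20} derive the uniform rate $(\log(n)/n)^{1/3}$ from its min-max formula. For the likelihood ratio order, a reduction to isotonic regression is available when $X$ takes only two values. This case was treated by \cite{DKR95} and \cite{WDS23}. For a continuous covariate, the closest work is that of \cite{HMRR20a}. They bin the data, impose additional box constraints, and obtain the rate $n^{-1/3}$, up to logarithms, in Hellinger distance for Lipschitz continuous TP2 densities bounded away from zero. \cite{HMRR20b} and \cite{FGS21} prove analogous $L^2$-bounds for least squares estimators with nonnegative mixed differences. These results concern other estimators and integrated losses. They do not control single weights, and they do not yield $\sqrt n$-consistency of the distribution function.

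In univariate shape constrained inference, the latter property comes from results of the type of \cite{KW76}. They showed that the least concave majorant of an empirical distribution function is within $O((\log(n)/n)^{2/3})$ of that function if the truth is strictly curved. Related theorems are due to \cite{BW07}, \cite{DR09} and \cite{DL14}. Their proofs use the description of the estimator between consecutive knots, which has no counterpart for $\hat R$.

The present paper proves a Kiefer--Wolfowitz theorem for $\hat R$, with the same exponent $2/3$ as in dimension one. It also gives the exact exponents of the uniform errors of the conditional distribution functions and of the single weights. The last result says that the order constraint alone produces a uniformly consistent estimator of a bivariate density, at the cube root rate familiar from monotone functions of one variable. This explains the smoothness seen in the simulations.

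Section~\ref{Sec:Setting} describes the estimator and our assumption. The asymptotic results are stated in Section~\ref{Sec:Results}, and Section~\ref{Sec:Comparison} compares the two order constraints. All proofs are given in the appendix.

\section{The estimator and its distribution function}
\label{Sec:Setting}

\subsection{Setting}

We assume that $X$ and $Y$ have continuous distributions. Since the estimator is equivariant under increasing transformations of both variables, we may take them to be uniform on $[0,1]$. The following assumption is in force throughout.

\medskip\noindent
\textbf{(A)} \ $R$ has a strictly positive density $h\in C^5([0,1]^2)$, and $\lambda:=\partial_x\partial_y\log h$ is strictly positive on $[0,1]^2$.
\medskip

Total positivity means that $\lambda\ge0$, so (A) is the analogue of the curvature condition of Kiefer and Wolfowitz. It holds for Frank copulas with positive dependence. It also holds for the copula of a positively correlated normal distribution truncated to a compact rectangle, but not without the truncation.

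Let $x_1<\cdots<x_n$ and $y_1<\cdots<y_n$ be the ordered values of the $X_i$ and $Y_i$. Let $R_n$ be the empirical distribution, with marginals $P_n^X$ and $P_n^Y$, and put $\pi:=P_n^X\otimes P_n^Y$. The estimator is
\[
	\hat R \ = \ \sum_{j,k}\hat h_{jk}\,\delta_{(x_j,y_k)},
\]
where $\hat g:=(n^2\hat h_{jk})_{j,k}=d\hat R/d\pi$ maximizes
\begin{equation}
\label{eq:lik}
	\int\log g\,dR_n-\int g\,d\pi+1
\end{equation}
over all nonnegative matrices $g$ whose $2\times2$ minors are nonnegative. The conditional distributions $\hat Q_{x_j}$ of $\hat R$ are interpolated linearly in $x$. The distribution functions of $R,R_n,\hat R,Q_x,\hat Q_x$ are denoted by $H,H_n,\hat H,G_x,\hat G_x$.

A \emph{box} is a set $B=(x,x']\times(y,y']\subset[0,1]^2$, and $|B|$ is its area. For a function $f$ we write
\[
	f[B] \ := \ f(x',y')-f(x,y')-f(x',y)+f(x,y).
\]
For $z=(x,y)$, let $[0,z]:=[0,x]\times[0,y]$ and $\rho(z):=x(1-x)y(1-y)$.

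The notation $V\prec b$ means that there is a constant $C$ such that $|V|\le(\log n)^C\,b$ with probability $1-O(n^{-2})$. If $V$ and $b$ depend on a point, an interval or a box, the inequality is meant to hold for all of them simultaneously. By the Borel--Cantelli lemma, it then holds almost surely for all large $n$. Constants may depend on $h$ and, where it appears, on a fixed number $\delta\in(0,1/3)$.

\subsection{The gap between $\hat H$ and $H_n$}

The optimality conditions for \eqref{eq:lik} can be expressed in terms of $\hat D:=\hat H-H_n$.

\begin{Lemma}
\label{Lem:KKT}
The function $\hat D$ is nonnegative and vanishes on the boundary of $[0,1]^2$. If $\hat D>0$ on a box $B$, then the restriction of $\hat R$ to $B$ is a product measure.
\end{Lemma}

Thus $\hat H$ is a majorant of $H_n$, and product measures play the role of the linear pieces of a least concave majorant.

\section{Asymptotic results}
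\label{Sec:Results}

\subsection{The joint distribution function}

\begin{Theorem}
\label{Thm:KW}
For $z\in(0,1)^2$,
\[
	0 \ \le \ \hat H(z)-H_n(z) \ \prec \ \min\bigl(n^{-2/3}/\rho(z),\ n^{-8/15}\bigr).
\]
\end{Theorem}

Since $8/15>1/2$, Donsker's theorem for $H_n$ carries over to $\hat H$.

\begin{Corollary}
The process $\sqrt n(\hat H-H)$ converges in distribution, with respect to the supremum norm, to the centered Gaussian process with covariance $H(z\wedge z')-H(z)H(z')$.
\end{Corollary}

In particular, asymptotic confidence bands around $H_n$ remain valid around $\hat H$, and the smoothing done by the constraint creates no first order bias.

\subsection{Conditional distributions and single weights}

\begin{Theorem}
\label{Thm:Uniform}
\textbf{(a)} For $x\in[\delta,1-\delta]$ and $y\in[0,1]$,
\[
	\hat G_x(y)-G_x(y) \ \prec \ n^{-1/3}.
\]
\textbf{(b)} For all $j,k$ such that $x_j,y_k\in[\delta,1-\delta]$,
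\[
	\frac{n^2\,\hat h_{jk}}{h(x_j,y_k)}-1 \ \prec \ n^{-1/3}.
\]
\end{Theorem}

Note that part~(b) concerns a number of weights of order $n^2$, all estimated from $n$ observations.

\subsection{Sharpness of the exponents}

\begin{Theorem}
\label{Thm:Lower}
Let $J:=(1/3,2/3]$. For some constant $C$, the following statements hold with probability tending to one.\\[1ex]
\textbf{(a)} If $\tilde H$ is the distribution function of any distribution with first marginal $P_n^X$ and stochastically increasing conditional distributions, then
\[
	\sup_{z\in J\times J}|\tilde H(z)-H_n(z)| \ \ge \ n^{-2/3}/4 .
\]
\textbf{(b)} $\max_{x_j\in J}|\hat Q_{x_j}(J)-Q_{x_j}(J)|\ \ge\ n^{-1/3}(\log n)^{-C}$.
\end{Theorem}

Part~(a) applies to $\hat H$, and part~(b) shows that neither exponent in Theorem~\ref{Thm:Uniform} can be improved. We have not optimized the powers of $\log n$, and we do not claim that the exponent $8/15$ near the boundary is exact.

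\subsection{The main estimate}

The upper bounds above are derived from Lemma~\ref{Lem:KKT} and the following theorem.

\begin{Theorem}
\label{Thm:Boxes}
For boxes $B$,
\[
	\hat R(B)-R(B) \ \prec \
	n^{-1/3}\min\Bigl(|B|^{3/4},\int_B\rho^{-1/2}\Bigr)+\sqrt{|B|/n}+1/n .
\]
\end{Theorem}

A Hellinger bound of order $n^{-1/3}$ would only give $n^{-1/3}|B|^{1/2}$, because it allows the whole error to sit in one small box. The task is to show that the error is spread evenly.

We do this first for a Gaussian least squares problem. There, the error in a box concentrates around its mean at the scale $\sqrt{|B|/n}$, so only the bias matters. The bias is controlled by the monotone equivariance noted by \cite{MD24}: moving the location by an amount $t$ is the same as keeping it fixed and perturbing $h$ by $O(t)$. The solution has only about $n^{1/3}$ degrees of freedom, and therefore this perturbation changes it by about $n^{-1/3}t$ in $L^2$. In dimension two, such a modulus of continuity is just enough for a pointwise bound. Finally, the Gaussian solution is turned into a primal and a dual candidate for \eqref{eq:lik} whose duality gap is $\prec1/n$.

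\section{Comparison with the usual stochastic order}
\label{Sec:Comparison}

Let $\check Q_x$ be the estimator under the usual stochastic order. For each $y$, its distribution function $\check G_{x_j}(y)$ is the antitonic least squares fit to the points $(X_i,1_{[Y_i\le y]})$, again interpolated linearly in $x$. By Theorem~\ref{Thm:Uniform}~(a) and \cite{MD20}, both estimators have uniform errors $\prec n^{-1/3}$ for $G_x$ in the interior. The difference between them appears on short intervals.

\begin{Theorem}
\label{Thm:Comparison}
Let $x\in[\delta,1-\delta]$.\\[1ex]
\textbf{(a)} For intervals $J\subset[\delta,1-\delta]$ of length $|J|\ge1/n$,
\[
	\frac{\hat Q_x(J)}{Q_x(J)}-1 \ \prec \ n^{-1/3}+(n|J|)^{-1/2}.
\]
\textbf{(b)} The number of support points of $\check Q_x$ in $[\delta,1-\delta]$ is $\prec n^{2/3}$.
\end{Theorem}

For $|J|\le n^{-1/3}$, the bound in (a) is, up to logarithms, the accuracy of an empirical distribution of $n$ observations drawn from $Q_x$ itself. Suppose that $[\delta,1-\delta]$ is divided into bins of length $n^{-\gamma}$, where $2/3<\gamma<1$. Then $\hat Q_x$ estimates the probabilities of all bins with relative error tending to zero. In contrast, $\check Q_x$ assigns probability zero to all but a vanishing fraction of them.

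\appendix

\section{Proofs and technical details}

We write
\[
	L:=\log n,\qquad \sigma:=n^{-1/2},\qquad \alpha:=n^{-1/3},
\]
so that $\sigma^2=\alpha^3$, and $n$ is always sufficiently large. The letters $c,C$ denote positive constants, and $\lesssim$ is an inequality up to a constant factor. Lebesgue measure on $[0,1]$ is denoted by $P$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1]^2)$.

Bernstein's inequality and a union bound over a fine grid show that
\begin{equation}
\label{eq:Bernstein}
	R_n(B)-R(B) \ \prec \ \sigma|B|^{1/2}+\sigma^2 .
\end{equation}
Likewise, with probability $1-O(n^{-2})$, both marginals $P_n=P_n^X,P_n^Y$ satisfy
\begin{equation}
\label{eq:Bernstein1}
	\bigl|P_n(I)-|I|\bigr| \ \le \ L^2(\sigma|I|^{1/2}+\sigma^2)
	\quad\text{for all intervals } I .
\end{equation}

Section~\ref{App:Main} derives all other results from Theorem~\ref{Thm:Boxes}. The proof of that theorem, in Sections~\ref{App:Approx} to \ref{App:Transfer}, does not use them.

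\subsection{Proofs for Sections~\ref{Sec:Setting} to \ref{Sec:Comparison}}
\label{App:Main}

\begin{proof}[\textbf{Proof of Lemma~\ref{Lem:KKT}}]
We use three facts from Section~2.4 and Lemma~3.1 of \cite{MD24}. First, $\hat R$ and $R_n$ have the same marginals, so $\hat D$ vanishes on the boundary. Second, $\hat h_{jk}>0$ if and only if there are observations weakly northwest and weakly southeast of $(x_j,y_k)$. Third, a nonnegative matrix with this support is TP2 as soon as its adjacent $2\times2$ minors are nonnegative.

Let $z=(x_j,y_k)$ with $j,k<n$. The matrix $\hat g\exp(t1_{[0,z]})$ is TP2 for $t\ge0$, and the derivative of \eqref{eq:lik} at $t=0$ equals $-\hat D(z)$. Hence $\hat D(z)\ge0$. If the minor with rows $j,j+1$ and columns $k,k+1$ is positive, small negative values of $t$ are admissible too, and then $\hat D(z)=0$.

Now let $\hat D(z)>0$. Then this minor vanishes. Moreover, $R_n$ exceeds $\hat R$ on both $[0,x_j]\times(y_k,1]$ and $(x_j,1]\times[0,y_k]$, so the four entries of the minor are positive. A positive matrix with vanishing adjacent minors has rank one, which proves the last claim.
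\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:KW}}]
Fix $z_o=(x_o,y_o)$ and put
\[
	a:=L^K\min\bigl(\alpha^{4/5},\ \alpha\rho(z_o)^{-1/2}\bigr),\qquad\eta:=a^2/L .
\]
Call a box small if it lies in a box $B_o$ with lower left corner $z_o$ and area at most $2a$. For such $B_o$ we have $\int_{B_o}\rho^{-1/2}\lesssim a\rho(z_o)^{-1/2}$. If the constant $K$ is large enough, Theorem~\ref{Thm:Boxes} and \eqref{eq:Bernstein} therefore show that, with probability $1-O(n^{-2})$ and for all $z_o$,
\[
	|\hat R(B)-R(B)|\le\eta
	\quad\text{and}\quad
	|\hat D[B]|\le\eta
	\quad\text{for all small boxes } B .
\]

Every box $B_o$ with lower left corner $z_o$ and area $a$ contains a zero of $\hat D$. Indeed, since $\lambda\ge c$, its four quarters $B_{ij}$ satisfy
\[
	R(B_{11})R(B_{22})-R(B_{12})R(B_{21}) \ \ge \ ca^3 .
\]
Replacing $R$ with $\hat R$ changes the left-hand side by $O(a\eta)=o(a^3)$. So $\hat R$ is not a product measure on $B_o$, and Lemma~\ref{Lem:KKT} applies.

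Let $I_k:=[x_o,x_o+2^{-k}(1-x_o)]$, and let $m_k$ be the minimum of $\hat D(\cdot,y_o)$ on $I_k$. Then $m_0=0$. The rectangle
\[
	I_{k+1}\times\bigl[y_o,\ \min(1,y_o+a/|I_{k+1}|)\bigr]
\]
has area $a$ or touches the upper boundary, so it contains a zero $(x,y)$ of $\hat D$. Let $m_k$ be attained at $x'\in I_k$. The box spanned by $x,x'$ and $y_o,y$ is small, and $\hat D\ge0$. Thus
\[
	m_{k+1}-m_k \ \le \ \hat D(x,y_o)-\hat D(x',y_o)
	\ \le \ \hat D(x,y)-\hat D(x',y)+\eta \ \le \ \eta .
\]
Finally, let $k\lesssim L$ be the first index with $|I_k|\le a$. All boxes in $I_k\times[y_o,1]$ are small, and $\hat D(\cdot,1)=0$. Consequently, $\hat D(z_o)\le m_k+\eta\le(k+1)\eta\lesssim a^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:Uniform}}]
As to part~(a), let $I_+:=(x,x+\alpha]$ and $I_-:=(x-\alpha,x]$. Since $\hat G_x(y)$ is antitonic in $x$,
\[
	\frac{\hat R(I_+\times(0,y])}{P_n^X(I_+)} \ \le \ \hat G_x(y) \ \le \ \frac{\hat R(I_-\times(0,y])}{P_n^X(I_-)} .
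\]
By Theorem~\ref{Thm:Boxes} and \eqref{eq:Bernstein1}, the numerators equal $\alpha G_x(y)$ and the denominators equal $\alpha$, up to errors $\prec\alpha^2$. This proves (a), and the same holds with $X$ and $Y$ interchanged.

As to part~(b), fix a grid point $(x,y)\in[\delta,1-\delta]^2$. Let $m$ be maximal with $2^m\alpha\le\delta/2$. Put $I_0:=\{x\}$, $J_0:=\{y\}$, and $I_i:=[x,x+2^i\alpha]$, $J_i:=[y,y+2^i\alpha]$ for $1\le i\le m$. Define
\[
	q_{ij} \ := \ \log\hat R(I_i\times J_j)-\log\int_{I_i\times J_j}h\,d\pi .
\]
We have to show that $q_{00}\prec\alpha$.

By part~(a) and its symmetric version, $q_{0m},q_{m0}\prec\alpha$. Integration by parts and \eqref{eq:Bernstein1} give $\int_Bh\,d\pi-R(B)\prec\sigma|B|^{1/2}+\sigma^2$. If $i,j\ge1$ and $i+j\in\{m+1,m+2\}$, then $I_i\times J_j$ has area of order $\alpha$, and its edges carry mass $O(1/n)$. So Theorem~\ref{Thm:Boxes} yields $q_{ij}\prec\alpha$ for these indices.

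Total positivity implies that
\[
	\hat R(I_0\times J_j)\,\hat R(I_i\times J_{j+1}) \ \ge \ \hat R(I_0\times J_{j+1})\,\hat R(I_i\times J_j).
\]
On any rectangle $B$, the density $h$ is a product of univariate functions up to a factor $\exp(O(|B|))$. Therefore
\[
	q_{0j} \ \ge \ q_{0,j+1}+q_{ij}-q_{i,j+1}-C|I_i||J_{j+1}| .
\]
We take $i=\min(m,m+1-j)$ and sum over $0\le j<m$. This gives $q_{00}\ge-L^C\alpha$. With $J_i:=[y-2^i\alpha,y]$ instead, the inequality for $\hat R$ is reversed, and we obtain $q_{00}\le L^C\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:Lower}}]
We condition on the $X_i$ and use only the roughly $n/3$ indices with $x_j\in J$.

For part~(a), divide these indices into disjoint pairs of adjacent blocks of length $k=\lceil n^{2/3}\rceil$. At least $cn^{1/3}$ of the pairs span an interval of length $O(\alpha)$. For such a pair, take the number of responses in $[0,1/2]$ in the second block minus the same number in the first block. This difference has mean $O(n^{1/3})$ and variance of order $n^{2/3}$. By the central limit theorem, it exceeds $n^{1/3}$ with probability bounded away from zero. The pairs are independent. Hence, with probability tending to one, some second difference of $j\mapsto H_n(x_j,1/2)$ with step $k$ exceeds $n^{-2/3}$. But $j\mapsto\tilde H(x_j,1/2)$ is concave, and the claim follows.

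For part~(b), use blocks of length $k=\lceil n^{2/3}L^{2K}\rceil$. In the same way, with probability tending to one, the sum of $1_J(Y_i)-Q_{X_i}(J)$ over some block exceeds $\sqrt k$. By Theorem~\ref{Thm:KW}, the sum of $1_J(Y_i)-\hat Q_{X_i}(J)$ over any block is $\prec n^{1/3}$, so it is at most $\sqrt k/2$ if $K$ is large. Thus $\hat Q_{x_j}(J)-Q_{x_j}(J)\ge1/(2\sqrt k)$ for some $x_j\in J$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:Comparison}}]
Since $x_{j+1}-x_j\prec1/n$, it suffices to consider $x=x_j$, with $\delta/2$ in place of $\delta$. By Theorem~\ref{Thm:Uniform}~(b), $\hat Q_x(J)$ equals $\int_Jh(x,\cdot)\,dP_n^Y$ up to a relative error $\prec\alpha$. By \eqref{eq:Bernstein1}, this integral equals $Q_x(J)$ up to an error $\prec\sigma|J|^{1/2}$. This proves (a).

For part~(b), let $y\in[\delta/2,1-\delta/2]$. The derivative $\partial_xG_x(y)$ is the covariance of $1_{[Y\le y]}$ and $\partial_x\log h(x,Y)$ under $Q_x$, so it is at most $-c$. Suppose that a level set of the antitonic fit spans an interval of length $w\ge\alpha$. The average of $1_{[Y_i\le y]}$ over the left half of this interval cannot exceed the average over the right half. By \eqref{eq:Bernstein}, this forces $w\prec\sigma w^{-1/2}$, that is, $w\prec\alpha$.

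Now $\check G_{x_j}(y)=\min_{r\le j}\max_{s\ge j}A_{rs}(y)$, where $A_{rs}(y)$ is the average of $1_{[Y_i\le y]}$ over $x_r\le X_i\le x_s$. The endpoints of the level set containing $j$ form a saddle point. Hence $r$ and $s$ may be restricted to $|x_r-x_j|,|x_s-x_j|\le L^C\alpha$, for all these $y$ simultaneously. So $\check G_{x_j}$ can jump only at responses $Y_i$ with $|X_i-x_j|\le L^C\alpha$, and there are $\prec n^{2/3}$ of them.
\end{proof}

\subsection{Two approximation lemmas}
\label{App:Approx}

The first lemma uses the sparse grid interpolation of \cite{Sm63}. A dyadic box is a product of two dyadic intervals, possibly of different lengths.

\begin{Lemma}
\label{Lem:Smolyak}
Let $a=2^{-m}$ with an integer $m\ge0$. Let $\nu$ be a product probability measure on $(0,1]^2$ with $\nu(B)\ge|B|/4$ for all dyadic boxes of area at least $a$. Suppose that $f$ vanishes on both axes and that $|f[B]|\le\eta$ whenever $|B|\le2a$. Then there is a step function $r$ such that $f^*(z):=\int_{[0,z]}r\,d\nu$ satisfies
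\[
	|r|\lesssim(m+1)\eta/a
	\quad\text{and}\quad
	|f-f^*|\lesssim(m+1)\eta .
\]
If $f$ vanishes on the whole boundary of the square, then so does $f^*$.
\end{Lemma}

\begin{proof}[\textbf{Proof}]
Let $\mathsf I_i$ denote interpolation in $x$ between the multiples of $2^{-i}$, linear with respect to the first marginal distribution function of $\nu$. Define $\mathsf J_i$ analogously for $y$, and let $\mathsf I_{-1}:=0$. Put
\[
	f^* \ := \ \sum_{i=0}^m(\mathsf I_i-\mathsf I_{i-1})\mathsf J_{m-i}f .
\]
This preserves zero boundary values. The function $\mathsf I_i\mathsf J_jf$ has $\nu$-density $f[B]/\nu(B)$ on each dyadic box $B$ of size $2^{-i}\times2^{-j}$, which gives the bound for $r$. Moreover,
\[
	f-f^* \ = \ (1-\mathsf I_m)f+\sum_{i=0}^m\bigl((1-\mathsf I_{i-1})-(1-\mathsf I_i)\bigr)(1-\mathsf J_{m-i})f .
\]
At any point, each of these $2m+3$ terms is a convex combination of numbers $\pm f[B]$ with $|B|\le2a$.
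\end{proof}

The second lemma replaces Lebesgue measure with an empirical marginal.

\begin{Lemma}
\label{Lem:Reference}
Let $P_n$ satisfy \eqref{eq:Bernstein1}, and let $g:[0,1]\to\mathbb{R}$ have supremum norm and total variation at most a constant $M$. Then there is a function $r$ with $|r|\le|g|$ such that
\[
	\int_{[0,x]}(g+r)\,dP_n-\int_0^xg\,dP \ \prec \ \sigma^2
	\quad\text{and}\quad
	\int r^2\,dP_n \ \prec \ \int g^4\,dP_n+\sigma^2 .
\]
\end{Lemma}

\begin{proof}[\textbf{Proof}]
We may assume that $g\ge0$. For almost all $t\in(0,M)$, the set $\{g>t\}$ consists of $N(t)$ disjoint intervals, where $\int N(t)\,dt\le2M$. Let $\ell_o:=L^5/n$ and $\ell(t):=\ell_o(M/t)^2$. Cut each of these intervals which is longer than $2\ell(t)$ into pieces with lengths in $[\ell(t),2\ell(t)]$, and regard the other intervals as uncut pieces. On each piece $I$ with $|I|\ge\ell_o$, put $r_t:=|I|/P_n(I)-1$. Elsewhere, put $r_t:=0$. By \eqref{eq:Bernstein1}, $|r_t|\le1$, and $|r_t|\prec\sigma|I|^{-1/2}$ on $I$. We take $r:=\int_0^Mr_t\,dt$, so that $|r|\le g$.

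Compare the masses which $(1+r_t)P_n$ and $P$ assign to $\{g>t\}\cap[0,x]$. Complete pieces of length at least $\ell_o$ contribute no error. Each of the at most $N(t)$ shorter pieces contributes $\prec\sigma^2$. The piece containing $x$ contributes $\prec\min(\sigma,\sigma^2/t)$. Integration over $t$ gives the first claim.

On cut pieces, $r_t\prec t$, so their total contribution to $r$ is $\prec g^2$. On each uncut piece $I$, we have $\int_Ir_t^2\,dP_n\prec\sigma^2$. The Cauchy--Schwarz inequality in $t$ now gives the second claim.
\end{proof}

\subsection{A Gaussian least squares problem}
\label{App:Gauss}

Let $\Add\subset L^2([0,1]^2)$ be the space of additive functions $a(x)+b(y)$, and let $\EE$ be its orthogonal complement. The projection of $1_{[0,z]}$ onto $\EE$ is denoted by $e_z$. Let $\HH$ be the space of functions $f(z)=\int_{[0,z]}g$ with $g\in\EE$. Such a function vanishes on the boundary, $g=f_{xy}$, and $f(z)=\langle f_{xy},e_z\rangle$.

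Let $\Pi$ be the orthogonal projection in $L^2(R)$ with kernel $\Add$, and put $Tf:=\sqrt h\,\Pi f$. Then $\|Tf\|$ is the $L^2(R)$-distance from $f$ to $\Add$, so $\|Tf\|$ and $\|f\|$ are comparable for $f\in\EE$. With the conditional expectations $E_1f(x):=\int f(x,y)h(x,y)\,dy$ and $E_2f(y):=\int f(x,y)h(x,y)\,dx$, we have
\begin{equation}
\label{eq:Pi}
	\Pi f=f-E_1f-E_2f+a(x)+b(y),
	\qquad\|a\|_{C^1}+\|b\|_{C^1}\lesssim\|f\|_{L^1}.
\end{equation}
To see this, note that $f-E_1f-E_2f$ has conditional expectations $-E_1E_2f$ and $-E_2E_1f$, whose $C^1$-norms are $O(\|f\|_{L^1})$. Hence its $L^2(R)$-projection $-(a+b)$ onto $\Add$, normalized by $\int a=0$, satisfies $\|a\|+\|b\|\lesssim\|f\|_{L^1}$. The normal equations $a=E_1E_2f-E_1b$ and $b=E_2E_1f-E_2a$ give \eqref{eq:Pi}. We use \eqref{eq:Pi} to define $\Pi f$ pointwise.

Let $\xi$ be standard Gaussian white noise on $L^2([0,1]^2)$, and let $W(z):=\sigma\xi(Te_z)$, in its continuous version. This process vanishes on the boundary. Since $W[B]$ has variance $O(\sigma^2|B|)$, a union bound and chaining show that
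\begin{equation}
\label{eq:W}
	W[B] \ \prec \ \sigma|B|^{1/2}+n^{-10}.
\end{equation}
Here and in the rest of this subsection, the exceptional probabilities are smaller than any power of $1/n$.

A \emph{net} is a set $\Gamma\subset(0,1)^2$ with at most $n^{50}$ elements such that each point of the square has distance $O(n^{-20})$ from $\Gamma$. The \emph{dyadic net} is the regular grid whose mesh $2^{-m_o}$ satisfies $n^{20}\le2^{m_o}<2n^{20}$. We identify $\lambda$ with the measure $\lambda(z)\,dz$, and we write $|\mu|$ for the total mass of a measure $\mu$.

Given a net $\Gamma$ and $\eps\in[\sigma^2,\alpha^2]$, let $\mu$ minimize
\[
	\Phi(\mu):=\tfrac12\|Tv\|^2-\int W\,d\mu+\eps|\mu|,
	\qquad v:=\int e_z\,(\mu-\lambda)(dz),
\]
over all nonnegative measures on $\Gamma$. The $e_z$, $z\in\Gamma$, are linearly independent, so this is a strictly convex quadratic program. For its solution we define
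\[
	u:=\Pi v,\qquad
	U(z):=\int_{[0,z]}hu=\langle Tv,Te_z\rangle,\qquad
	D:=U-W+\eps .
\]
Then $U\in\HH$. Since $\log h-\int1_{[0,z]}\,\lambda(dz)$ is additive,
\begin{equation}
\label{eq:TP2}
	\log h+u-\int1_{[0,z]}\,\mu(dz)\quad\text{is additive.}
\end{equation}
The optimality conditions are
\begin{equation}
\label{eq:KKT}
	D\ge0\ \text{ on }\Gamma,\qquad D=0\ \text{ on }\supp\mu .
\end{equation}
Finally, since $u-v$ is additive,
\begin{equation}
\label{eq:Test}
	\langle u,f_{xy}\rangle=\int f\,d(\mu-\lambda)\quad\text{for all }f\in\HH .
\end{equation}

We first show that the error is spread evenly over strips.

\begin{Lemma}
\label{Lem:Strips}
Uniformly in $\Gamma$ and $\eps$,
\begin{equation}
\label{eq:Global}
	\|u\|^2+\eps|\mu|+\int|D| \ \prec \ \alpha^2 .
\end{equation}
Moreover, the integral of $u^2$ over any vertical or horizontal strip of width $w$ is $\prec\alpha^2w+\sigma^2$.
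\end{Lemma}

\begin{proof}[\textbf{Proof}]
The argument is deterministic on the event \eqref{eq:W}. It suffices to consider a strip $I\times[0,1]$, where $I=[x',x'']$ has length $w\ge\alpha$. Let $\|\cdot\|_I$ be the $L^2$-norm on this strip, and let $\ell f$ be the linear interpolation of $f$ in $x$ between $x'$ and $x''$.

\emph{Step 1: A barrier.} We construct $V\in\HH$, vanishing outside the strip, such that
\begin{equation}
\label{eq:Barrier}
	-n^{-9}\le V-(W-\ell W)\prec\alpha^2\ \text{ on the strip},
	\qquad\|V_{xy}\|^2\prec\alpha^2w .
\end{equation}
The function $W-\ell W$ vanishes on the boundary of the strip and satisfies \eqref{eq:W} there. We rescale the strip to the unit square and apply Lemma~\ref{Lem:Smolyak} with Lebesgue measure and $a$ of order $\alpha/w$. In the original coordinates, this gives $f^*\in\HH$ with $f^*_{xy}\prec\alpha$ and $W-\ell W-f^*\prec\alpha^2$.

Let $\rho_I(z):=(x-x')(x''-x)y(1-y)/w$ on the strip. This is comparable to the area of the smallest box between $z$ and a corner of the strip. Hence $W-\ell W\prec\sigma\rho_I^{1/2}+n^{-10}$ and $f^*\prec\alpha\rho_I$. Altogether,
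\[
	W-\ell W-f^* \ \prec \ \sigma\min(\rho_I,\alpha)^{1/2}+n^{-10} \ \lesssim \ \sigma\varphi(\rho_I)+n^{-10},
\]
where $\varphi(r):=r(r+n^{-20})^{-1/2}(1+r/\alpha)^{-1/2}$. We have
\[
	|\partial_x\partial_y\varphi(\rho_I)| \ \le \ |\varphi'(\rho_I)|+\rho_I|\varphi''(\rho_I)| \ \lesssim \ (\rho_I+n^{-20})^{-1/2},
\]
and the last function has squared norm $O(L^2)$ on the strip. Since $\sigma^2\le\alpha^2w$, the function $V:=f^*+L^C\sigma\varphi(\rho_I)$ satisfies \eqref{eq:Barrier}.

\emph{Step 2: The global bound.} Let $f:=U-\ell U-V$ on the strip and $f:=0$ elsewhere. By \eqref{eq:KKT}, \eqref{eq:Test} and \eqref{eq:Barrier},
\begin{equation}
\label{eq:Basic}
	\langle u,f_{xy}\rangle \ \le \ \int(n^{-9}-\ell D)\,d\mu+\int(\ell D-D)\,d\lambda+L^C\alpha^2w,
\end{equation}
where both integrals extend over the strip. Since $D\ge0$ on the net, $D\ge-n^{-9}(1+\|u\|)$ everywhere. For $I=[0,1]$ we have $\ell D=\eps$ and $f_{xy}=hu-V_{xy}$, and then \eqref{eq:Basic} yields \eqref{eq:Global}. In particular, $|\mu|\le n$ and $D\ge-n^{-8}$.

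\emph{Step 3: An inequality for each strip.} Let $g:=hu$, and let $g_I(y)$ be the average of $g(\cdot,y)$ over $I$. On the strip, $hu=f_{xy}+V_{xy}+g_I$. Since $f_{xy}(\cdot,y)$ has mean zero on $I$, and $1/h$ is Lipschitz continuous,
\[
	\langle u,f_{xy}\rangle \ \ge \ c\|f_{xy}\|^2-C\|f_{xy}\|\bigl(\|V_{xy}\|+w\|g\|\bigr)
	\ \ge \ c'\|g-g_I\|_I^2-L^C\alpha^2w
\]
for some $c'>0$. Let $d(x):=\int(D(x,y)+n^{-8})\lambda(x,y)\,dy\ge0$, and let $\bar d(I)$ be the average of $d$ over $I$. As $\lambda$ is positive and Lipschitz continuous, \eqref{eq:Basic} gives
\begin{equation}
\label{eq:Strip}
	\frac{c'}{w}\|g-g_I\|_I^2+\bar d(I) \ \le \ (1+Cw)\,\frac{d(x')+d(x'')}{2}+\kappa
\end{equation}
with $\kappa=L^C\alpha^2$. We may assume that $d(0),d(1)\le\kappa$, because $D=\eps$ on the boundary.

\emph{Step 4: A maximum principle.} Let $I$ grow continuously, first symmetrically and, once it touches $0$ or $1$, on the other side only. Regard $\bar d$ as a function of the length $w$. Then $w\bar d'+\bar d$ is the mean of the values of $d$ at the moving endpoints. In both phases, \eqref{eq:Strip} implies that
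\[
	\bar d' \ \ge \ -C\bar d-2\kappa/w .
\]
Integrating up to $w=1$ and using \eqref{eq:Global}, we find that $\bar d(I)\prec\alpha^2$ whenever $|I|\ge\alpha$.

Consequently, $I$ is contained in an interval of length at most $3w$ at whose endpoints $d\prec\alpha^2$. Applying \eqref{eq:Strip} to that interval shows that $\|g-g_I\|_I^2\prec\alpha^2w$. It follows that $\int(g_I-g_{I'})^2\,dy\prec\alpha^2$ whenever $I\subset I'$ and $|I'|\le2|I|$. After $O(L)$ such enlargements we reach $g_{[0,1]}=0$. Thus $\int g_I^2\,dy\prec\alpha^2$, and $\|g\|_I^2\prec\alpha^2w$.
\end{proof}

Every box $B$ lies in a strip of width $|B|^{1/2}$. Hence Lemma~\ref{Lem:Strips} and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:Weak}
	\int_B|u| \ \prec \ \alpha|B|^{3/4}+\sigma|B|^{1/2}.
\end{equation}

\begin{Lemma}
\label{Lem:Bounded}
Let $\Gamma$ be the dyadic net and $\eps=L^K/n$ with a sufficiently large constant $K$. Then, on the event \eqref{eq:W}, $|\mu|\le C$ and $\int u^4\prec\sigma^2$.
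\end{Lemma}

\begin{proof}[\textbf{Proof}]
Call $\psi\in\HH$ a bump of area $a$ if it is nonnegative, vanishes outside a box of area $O(a)$, and satisfies $|\psi_{xy}|\lesssim1/a$. By \eqref{eq:Test} and \eqref{eq:Weak}, such a function satisfies
\begin{equation}
\label{eq:Bump}
	\int\psi\,d(\mu-\lambda) \ \prec \ \alpha a^{-1/4}+\sigma a^{-1/2} \ \lesssim \ \alpha^{1/2}+\sigma a^{-1/2}.
\end{equation}
The powers of $L$ in \eqref{eq:Weak} and \eqref{eq:Bump} do not depend on $K$.

If $\rho(z)\le\alpha^2$, then \eqref{eq:W} and \eqref{eq:Weak}, applied to the smallest box between $z$ and a corner, give $W(z)-U(z)\prec\sigma\rho(z)^{1/2}+n^{-10}$. On $\supp\mu$ the left-hand side equals $\eps$. Thus $\rho\ge L^{2K-C}/n$ on $\supp\mu$.

We cover $\supp\mu$ by $O(L^2)$ disjoint boxes $B$ whose sides are of the form $(2^{-i-1},2^{-i}]$ or $(1-2^{-i},1-2^{-i-1}]$ with $i\ge1$. Each of them has area at least $cL^{2K-C}/n$, and its indicator function is dominated by a bump of area $|B|$. Summing the first bound in \eqref{eq:Bump} gives $|\mu|\le C\sum_B|B|+o(1)$ if $K$ is large. So $|\mu|$ and $v$ are bounded by a constant.

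Next, expand $v=\sum_Bb_B\chi_B$, where $\chi_B$ is the product Haar function with values $\pm1$ on the dyadic box $B$. Then $b_B=\int\psi_B\,d(\mu-\lambda)$, where $\psi_B(z):=|B|^{-1}\int_{[0,z]}\chi_B$ is a product of two tent functions and a bump of area $|B|$. If $B$ has a side of length at most $2^{-m_o}$, then $\psi_B=0$ on $\Gamma$. All such boxes together contribute $O(2^{-m_o})$ to $v$.

Fix $z=(x,y)$, and let $a:=\min(\alpha^{1/2},\rho(z))/16$. Only $O(L^2)$ of the remaining boxes contain $z$. For each of them,
\[
	b_B \ \prec \ \alpha^{1/2}+\sigma\rho(z)^{-1/2}.
\]
If $|B|\ge a$, this follows directly from \eqref{eq:Bump}. Otherwise, replace one or both tents with trapezoids centered at $x$ and $y$, of half-widths at most $x(1-x)/2$ and $y(1-y)/2$. This produces a bump $\psi\ge\psi_B$ of area $a$, and we use $|b_B|\le\int\psi\,d(\mu-\lambda)+Ca$.

Hence $v\prec\alpha^{1/2}+\sigma\rho^{-1/2}$ almost everywhere, and
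\[
	\int v^4 \ \prec \ \alpha\|v\|^2+\int\min(1,\sigma^2/\rho) \ \prec \ \sigma^2 .
\]
By \eqref{eq:Pi}, the same holds for $u$.
\end{proof}

The next lemma is the central step. Let $\tau_t$ be the map which adds $t$ to the logit of the first coordinate, or to the logit of the second coordinate. These maps are smooth diffeomorphisms of the closed square.

\begin{Lemma}
\label{Lem:Shift}
The mean $\bar u:=\Ex u$ satisfies $\|\bar u\|\prec\alpha$ and
\[
	\|\bar u\circ\tau_t-\bar u\| \ \prec \ \alpha|t|+n^{-2}\quad\text{for }|t|\le1 .
\]
\end{Lemma}

\begin{proof}[\textbf{Proof}]
\emph{Step 1: Moments and degrees of freedom.} Let $\theta:=\int e_z\,d\mu$. Let $\chi$ be the norm of $\xi$ on the span of the $Te_z$, $z\in\Gamma$, so that $\chi^2$ is chi-squared with $\#\Gamma$ degrees of freedom. Then $|\int W\,d\mu|\le\sigma\chi\|T\theta\|$, and $\Phi(\mu)\le\Phi(0)$ implies that $\|T\theta\|\le C+2\sigma\chi$. So the exceptional event in \eqref{eq:W} is negligible in all expectations below. In particular, $\Ex\|u\|^2\prec\alpha^2$.

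The vector $T\theta$ is the projection of a Gaussian vector, with covariance $\sigma^2$ times the identity, onto the simplicial cone generated by the $Te_z$. Almost surely, the divergence of this projection is the dimension $\#\supp\mu$ of the face whose relative interior contains $T\theta$. As in \cite{MW00}, Stein's identity gives
\[
	\sigma^2\,\Ex\,\#\supp\mu \ = \ \Ex\int W\,d\mu \ = \ \Ex\int W\,d(\mu-\lambda).
\]
By \eqref{eq:KKT} and \eqref{eq:Test}, the last integral equals $\int hu^2+\int D\,d\lambda+\eps(|\mu|-|\lambda|)$. Now \eqref{eq:Global} shows that
\begin{equation}
\label{eq:df}
	\Ex\,\#\supp\mu \ \prec \ 1/\alpha .
\end{equation}

\emph{Step 2: The net does not matter.} Let $\mu'$ be the solution for a net $\Gamma'\supset\Gamma$, with corresponding function $v'$. Moving each atom of $\mu'$ to a nearest point of $\Gamma$ changes $\Phi$ by $\prec n^{-10}|\mu'|\le n^{-9}$. Hence
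\[
	\tfrac12\|T(v-v')\|^2 \ \le \ \Phi(\mu)-\Phi(\mu') \ \prec \ n^{-9}.
\]
We compare both $\Gamma$ and $\tau_t\Gamma$ with their union. This shows that the means $\bar u$ for these two nets differ by at most $n^{-3}$ in norm.

\emph{Step 3: Equivariance.} Let $h_t:=(h\circ\tau_t)\det\nabla\tau_t$. Define $\lambda_t,T_t,\mu_t,v_t,u_t$ as before with $h_t$ in place of $h$, keeping $\Gamma$, $\eps$ and $\xi$ fixed. Composition with $\tau_t$ is an isometry from $L^2(h)$ to $L^2(h_t)$. It preserves $\Add$, maps $1_{[0,\tau_tz]}$ to $1_{[0,z]}$, and maps $\log h$ to $\log h_t$ plus an additive function. Therefore $u_t$ has the same distribution as the solution $u$ for $(h,\tau_t\Gamma)$, composed with $\tau_t$.

In particular, the bounds of Step~1 hold for $v_t$ and $\mu_t$, uniformly in $|t|\le1$. In view of Step~2, it remains to show that $\Ex\|u_t-u_0\|\prec\alpha|t|$.

\emph{Step 4: Differentiation.} If $M_t:\Add\to L^2$ denotes multiplication by $\sqrt{h_t}$, then
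\[
	T_tf \ = \ \bigl(1-M_t(M_t^*M_t)^{-1}M_t^*\bigr)(\sqrt{h_t}\,f).
\]
So $T_t$ is twice continuously differentiable in operator norm, and each process $\xi(T_te_z)$ has a continuously differentiable version. As the solution of a strictly convex quadratic program with continuously differentiable coefficients, $\mu_t$ is Lipschitz continuous in $t$.

Fix a point $t$ of differentiability, denote derivatives by dots, and drop the index $t$. Since $\mu\ge0$, the derivative $\dot\mu$ vanishes outside $\supp\mu$. With $\gamma:=\dot\lambda/\lambda$, we can write $\dot v=f+r$, where
\[
	f:=\int e_z\,d(\dot\mu-\gamma\mu),\qquad
	r:=\int e_z\,\gamma(z)\,d(\mu-\lambda).
\]
By (A), $\gamma$ is bounded in $C^2$. Thus, for $\psi\in\HH$,
\[
	\langle r,\psi_{xy}\rangle=\int\gamma\psi\,d(\mu-\lambda)=\langle v,(\gamma\psi)_{xy}\rangle\lesssim\|v\|\,\|\psi_{xy}\| ,
\]
and so $\|r\|\lesssim\|v\|$.

For $z\in\supp\mu$, the equation $\langle Tv,Te_z\rangle+\eps=\sigma\xi(Te_z)$ holds in a neighbourhood of $t$. The function $f$ is a linear combination of these $e_z$. Differentiating the equations and forming this combination gives
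\[
	\langle T(f+r),Tf\rangle+\langle\dot Tv,Tf\rangle+\langle Tv,\dot Tf\rangle \ = \ \sigma\xi(\dot Tf).
\]

For a nonempty set $\Gamma_o\subset\Gamma$, let $\chi(\Gamma_o)$ be the norm of $\xi$ on the span of the $\dot Te_z$, $z\in\Gamma_o$. Its square is chi-squared with at most $\#\Gamma_o$ degrees of freedom, and there are at most $n^{50k}$ sets of size $k$. By a union bound, $\Xi:=\max_{\Gamma_o}\chi(\Gamma_o)^2/\#\Gamma_o$ has mean $O(L)$. The last display implies that
\[
	\|f\| \ \lesssim \ \|v\|+\sigma\,(\Xi\cdot\#\supp\mu)^{1/2}.
\]
Since $u=Tv/\sqrt h$, the same bound holds for $\|\dot u\|$. By the Cauchy--Schwarz inequality and \eqref{eq:df}, the right-hand side has mean $\prec\alpha+\sigma\alpha^{-1/2}=2\alpha$. Integration over $t$ completes the proof.
\end{proof}

\begin{Lemma}
\label{Lem:Sharp}
For boxes $B$, we have $U[B]\prec\alpha\int_B\rho^{-1/2}+\sigma|B|^{1/2}+\sigma^2$.
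\end{Lemma}

\begin{proof}[\textbf{Proof}]
In logit coordinates, the maps $\tau_t$ are translations of the plane. Lebesgue measure on the square has density $\rho$ in these coordinates, and $\rho$ varies by a bounded factor on unit squares. Let $\bar u_k$ be obtained by averaging $\bar u$ over the dyadic squares of side $2^{-k}$ in the logit plane. By Jensen's inequality and Lemma~\ref{Lem:Shift},
\[
	\|\bar u_0\|\prec\alpha
	\quad\text{and}\quad
	\|\bar u-\bar u_k\|\prec\alpha2^{-k}
	\quad\text{for }1\le2^k\le n .
\]
Any function $f$ which is constant on these squares satisfies $|f|\lesssim2^k\rho^{-1/2}\|f\|$. We apply this to $\bar u_0$ and to the differences $\bar u_k-\bar u_{k-1}$. For the largest $k$ with $2^k\le n$, this gives $\bar u_k\prec\alpha\rho^{-1/2}$, while $\|\bar u-\bar u_k\|\prec\sigma^2$. Hence
\[
	\Ex\,U[B] \ = \ \int_Bh\bar u \ \prec \ \alpha\int_B\rho^{-1/2}+\sigma^2 .
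\]

Projections onto convex sets are contractions. So $U[B]=\langle Tv,T1_B\rangle$ is a Lipschitz function of a standard Gaussian vector, with constant $O(\sigma|B|^{1/2})$. Gaussian concentration and a union bound give $U[B]-\Ex U[B]\prec\sigma|B|^{1/2}$ for all boxes with corners in $2^{-m_o}\mathbb{Z}^2$. Since $\|u\|\prec\alpha$, rounding the corners of an arbitrary box causes a negligible error.
\end{proof}

\subsection{Coupling with the sample}
\label{App:Coupling}

We say that $f$ has \emph{bounded variation} if $f=\int1_{[0,z]}\,\nu(dz)$ for a signed measure $\nu$ on $[0,1]^2$ whose total variation is $O(1)$. This class contains $h$. It is closed under products and, by \eqref{eq:Pi}, under $\Pi$. By \eqref{eq:Bernstein1}, its members satisfy
\begin{equation}
\label{eq:Product}
	\int f\,d\bigl((P_n^X-P)\otimes(P_n^Y-P)\bigr) \ \prec \ \sigma^2 .
\end{equation}

We need a Gaussian approximation of the kind which \cite{Tu77} obtained for independent coordinates. We derive it from the martingale coupling of \cite{EMZ20}, estimating the error in operator norm rather than by a trace.

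\begin{Lemma}
\label{Lem:Coupling}
The sample and $\xi$ can be defined on one probability space such that $N(z):=H_n(z)-\int_{[0,z]}h\,d\pi-W(z)$ satisfies $N[B]\prec\sigma|B|+\sigma^2$.
\end{Lemma}

\begin{proof}[\textbf{Proof}]
\emph{Step 1: Embedding.} Extend the sample to an infinite sequence. Let $n\tilde R_n$ be the counting measure of its first $n'$ points, where $n'$ is an independent Poisson variable with mean $n$. By Bernstein's inequality,
\begin{equation}
\label{eq:Poisson}
	|\tilde R_n-R_n|(B) \ \prec \ \sigma|B|+\sigma^2 .
\end{equation}
Let $C_k$ be the dyadic squares of side $2^{-m_o}$. With probability $1-O(n^{-2})$, none of them contains two of the $n'$ points. The indicators $\zeta_k$ of occupied squares are independent, with means $p_k=1-\exp(-nR(C_k))$. Let $b_k$ be the unit vector with entries $1_{[C_k\subset B]}/(m_o+1)$, indexed by the dyadic boxes $B$ with sides at least $2^{-m_o}$. Its dimension $q$ and the number of squares are $O(n^{40})$.

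Write $\zeta_k-p_k=\beta_k(t_k)$, where the $\beta_k$ are independent Brownian motions and $t_k$ is the exit time from $(-p_k,1-p_k)$. Put $\Sigma_t:=\sum_k1_{[t_k>t]}b_kb_k^\top$ and $\bar\Sigma_t:=\Ex\Sigma_t$. On an extended probability space, there is a $q$-dimensional Brownian motion $\beta$ such that
\[
	\sum_k(\zeta_k-p_k)b_k \ = \ \int_0^\infty\Sigma_t^{1/2}\,d\beta_t .
\]
The vector $Z:=\int_0^\infty\bar\Sigma_t^{1/2}\,d\beta_t$ is Gaussian with the same covariance matrix.

\emph{Step 2: The coupling error.} We claim that
\begin{equation}
\label{eq:QV}
	\int_0^\infty\|\Sigma_t^{1/2}-\bar\Sigma_t^{1/2}\|_{\rm op}^2\,dt \ \prec \ 1 .
\end{equation}
Since $\mathbb{P}(t_k>t)\lesssim e^{-t}$, the range $t>L^2$ is negligible. For $t\le L^2$ we use the formula
\[
	\Sigma_t^{1/2}-\bar\Sigma_t^{1/2} \ = \ c\int_0^\infty s^{1/2}\Delta_{s,t}\,ds,
	\qquad\Delta_{s,t}:=(\bar\Sigma_t+s)^{-1}-(\Sigma_t+s)^{-1}.
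\]
Always $\|\Delta_{s,t}\|_{\rm op}\le\min(1/s,Cn^{40}/s^2)$, so the values $s\notin[L^4,n^{100}]$ contribute $O(L^2)$.

For the other values of $s$, consider
\[
	(\bar\Sigma_t+s)^{-1/2}(\Sigma_t-\bar\Sigma_t)(\bar\Sigma_t+s)^{-1/2}.
\]
This is a sum of independent centered symmetric matrices of norm at most $1/s$, and the sum of their expected squares has norm at most $1/s$. By the matrix Bernstein inequality \citep{Tr12}, its norm exceeds $Ls^{-1/2}$ with probability at most $2q\exp(-L^2/3)$. Otherwise, $\|\Delta_{s,t}\|_{\rm op}\le2Ls^{-3/2}$, and this contributes $O(L^2)$ as well. By Fubini's theorem and Markov's inequality, the exceptional pairs $(s,t)$ have Lebesgue measure at most $n^{-200}$ with probability $1-O(n^{-2})$. This proves \eqref{eq:QV}.

By the exponential inequality for continuous martingales, all entries of $\sum_k(\zeta_k-p_k)b_k-Z$ are $\prec1$. We represent $Z$ as $\sum_k\sqrt{p_k(1-p_k)}\,Z_kb_k$ with independent standard Gaussian variables $Z_k$, and we choose $\xi$ such that $\xi(\sqrt h\,1_{C_k})=R(C_k)^{1/2}Z_k$. Replacing $p_k$ and $p_k(1-p_k)$ with $nR(C_k)$ causes negligible errors. Up to two strips of width $2^{-m_o}$, each set $[0,z]$ is a disjoint union of $O(L^2)$ dyadic boxes. Therefore
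\[
	\int f\,d(\tilde R_n-R)-\sigma\xi(\sqrt h\,f) \ \prec \ \sigma^2
\]
for all $f=1_{[0,z]}$, and by integration for all $f$ of bounded variation.

\emph{Step 3: Conclusion.} Take $f=\Pi1_B$ with $B=I\times J$, so that $\sigma\xi(\sqrt h\,f)=W[B]$. By \eqref{eq:Pi},
\[
	|f| \ \lesssim \ 1_B+|J|\,1_I(x)+|I|\,1_J(y)+|B| .
\]
Together with \eqref{eq:Poisson}, this shows that $W[B]=\int f\,d(R_n-R)$ up to an error $\prec\sigma|B|+\sigma^2$. Again by \eqref{eq:Pi}, the latter integral equals
\[
	R_n(B)-R(B)-\int_Bh\,d\bigl((P_n^X-P)\otimes P\bigr)-\int_Bh\,d\bigl(P\otimes(P_n^Y-P)\bigr)
\]
up to an error $\prec\sigma|B|$. By \eqref{eq:Product}, this is $R_n(B)-\int_Bh\,d\pi$ up to an error $\prec\sigma^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Boxes}}
\label{App:Transfer}

We use the coupling of Lemma~\ref{Lem:Coupling} and the solution $\mu$ of Lemma~\ref{Lem:Bounded}. Then $u$ has bounded variation. By \eqref{eq:TP2}, the function $\tilde g:=he^u$ is TP2, and it is bounded away from zero and infinity. It is our primal candidate.

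By \eqref{eq:Bernstein1}, intervals of length $1/n$ have empirical mass $\prec1/n$. So $\int f\,dP_n\prec\int f\,dP+\sigma^2$ for univariate functions $f\ge0$ whose total variation is $O(1)$. Applying this in both variables gives
\begin{equation}
\label{eq:L4}
	\int u^4\,d\pi \ \prec \ \sigma^2 .
\end{equation}

\emph{Step 1: An approximate dual candidate.} We construct a function $s$ on the grid such that $c\le s\le C$, the measure $s\pi$ has marginals $P_n^X$ and $P_n^Y$, and its distribution function $S$ satisfies
\begin{equation}
\label{eq:Dual}
	S-H_n-U+W\prec\sigma^2,
	\qquad\int(s-\tilde g)^2\,d\pi\prec\sigma^2 .
\end{equation}

Lemma~\ref{Lem:Smolyak}, with $\nu=\pi$ and $a$ of order $\sigma$, gives a function $r_0\prec\sigma$ with $\int_{[0,z]}r_0\,d\pi-N(z)\prec\sigma^2$. Next, write
\[
	P\otimes P=\pi+(P-P_n^X)\otimes P_n^Y+P_n^X\otimes(P-P_n^Y)+(P-P_n^X)\otimes(P-P_n^Y)
\]
and integrate $hu1_{[0,z]}$. For the second and third terms, we apply Lemma~\ref{Lem:Reference} to $hu$ on each grid line. For the last term, we use \eqref{eq:Product}. In view of \eqref{eq:L4}, this gives a bounded function $r_1$ with
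\[
	\int_{[0,z]}(hu+r_1)\,d\pi-U(z)\prec\sigma^2
	\quad\text{and}\quad
	\int r_1^2\,d\pi\prec\sigma^2 .
\]
Since $|e^u-1-u|\lesssim u^2$, the bounded function $s:=h+hu+r_0+r_1$ satisfies \eqref{eq:Dual}. Two corrections give the remaining properties.

First, wherever $|s-h|>\min(h)/10$, we replace $s$ with $h$. By Markov's inequality and \eqref{eq:L4}, this set has $\pi$-measure $\prec\sigma^2$. So \eqref{eq:Dual} is preserved.

Second, let $s^X:=\int s\,dP_n^Y-1$ and $s^Y:=\int s\,dP_n^X-1$. We replace $s$ with
\[
	s-s^X-s^Y+\Bigl(\int s\,d\pi-1\Bigr).
\]
The new function has the required marginals and is at least $\min(h)/2$. Since $U$ and $W$ vanish on the boundary, the first part of \eqref{eq:Dual} shows that $S$ changes by $\prec\sigma^2$. The function $h(1+u)$ has bounded variation and Lebesgue integral one on each horizontal and vertical line. Hence $s^X$ and $s^Y$ have $L^2(\pi)$-norm $\prec\sigma$, and \eqref{eq:Dual} is preserved again.

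\emph{Step 2: An exact dual candidate.} Since $U-W=D-\eps\ge-2\eps$, there is a positive number $\kappa\prec\sigma^2$ with $S+\kappa\ge H_n$. With the marginal distribution functions $F_n^X$ and $F_n^Y$ of $R_n$, define
\[
	S^*(x,y) \ := \ \min\bigl(S(x,y)+\kappa,\ F_n^X(x),\ F_n^Y(y)\bigr).
\]
Then $S^*\ge H_n$, the two functions agree on the boundary, and $S\le S^*\le S+\kappa$.

We check that $S^*$ is a distribution function. It is isotonic in each variable, and its increments in $x$ are at most those of $F_n^X$. Let $B=(x,x']\times(y,y']$. There are three cases, up to symmetry in $X$ and $Y$.
\begin{itemize}
\item If $S^*=S+\kappa$ at both $(x,y)$ and $(x',y')$, then $S^*[B]\ge S[B]\ge0$.
\item If $S^*(x,y)=F_n^X(x)$, then $S^*(x,y')=S^*(x,y)$, so $S^*[B]\ge0$.
\item If $S^*(x',y')=F_n^X(x')$, then
\[
	S^*(x',y')-S^*(x,y')\ \ge\ F_n^X(x')-F_n^X(x)\ \ge\ S^*(x',y)-S^*(x,y).
\]
\end{itemize}
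So $S^*$ has a density $s^*$ with respect to $\pi$, and $0\le s^*\le n$.

Since $s\ge c$, the inequality $S^*(x_j,y_k)<S(x_j,y_k)+\kappa$ requires that $j(n-k)$ or $(n-j)k$ be $O(\kappa n^2)$. There are only $\prec n$ such pairs. By the first case above, $s^*\ge s$ outside a set of $\pi$-measure $\prec\sigma^2$. Both functions have integral one, so $\int|s^*-s|\,d\pi\prec\sigma^2$. Consequently,
\begin{equation}
\label{eq:KL}
	\int\Bigl(s^*\log\frac{s^*}{\tilde g}-s^*+\tilde g\Bigr)d\pi
	\ \lesssim \ \int(s-\tilde g)^2\,d\pi+L\int|s^*-s|\,d\pi \ \prec \ \sigma^2 .
\end{equation}

\emph{Step 3: The duality gap.} If $g$ is a strictly positive TP2 matrix, then $\log g$ is an additive function plus a nonnegative combination of indicators $1_{[0,z]}$. Since $S^*\ge H_n$, with equal marginals,
\[
	\int\log g\,dR_n \ \le \ \int s^*\log g\,d\pi .
\]
This inequality extends to $\hat g$. Indeed, $\hat g$ is the limit as $t\downarrow0$ of the strictly positive matrices $K_t\hat gK_t$ with $K_t:=(t^{(j-k)^2})_{j,k}$, and these are TP2 by the Cauchy--Binet formula. Using \eqref{eq:TP2} and the optimality of $\hat g$ in \eqref{eq:lik}, we obtain
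\begin{align*}
	\int s^*\log\hat g\,d\pi \
	&\ge \ \int\log\tilde g\,dR_n-\int\tilde g\,d\pi+1\\
	&= \ \int(s^*\log\tilde g+s^*-\tilde g)\,d\pi-\int(S^*-H_n)\,d\mu .
\end{align*}
On $\supp\mu$ we have $U-W=-\eps$. By \eqref{eq:Dual} and $|\mu|\le C$, the last integral is therefore $\prec\sigma^2$. Together with \eqref{eq:KL}, this shows that
\[
	\int(\sqrt{s^*}-\sqrt{\hat g})^2\,d\pi \ \le \ \int s^*\log\frac{s^*}{\hat g}\,d\pi \ \prec \ \sigma^2 .
\]

In particular, $\hat R(B)^{1/2}-S^*[B]^{1/2}\prec\sigma$. Since $S^*[B]\prec|B|+\sigma^2$, it follows that
\[
	\hat R(B)-S^*[B] \ \prec \ \sigma|B|^{1/2}+\sigma^2 .
\]
By \eqref{eq:Dual}, $S^*[B]$ equals $R_n(B)+U[B]-W[B]$ up to an error $\prec\sigma^2$. With \eqref{eq:Bernstein} and \eqref{eq:W}, we conclude that
\[
	\hat R(B)-R(B)-U[B] \ \prec \ \sigma|B|^{1/2}+\sigma^2 .
\]
The theorem now follows from \eqref{eq:Weak} and Lemma~\ref{Lem:Sharp}. \qed

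\begin{thebibliography}{99}

\bibitem[Balabdaoui and Wellner(2007)]{BW07}
Balabdaoui, F. and Wellner, J.~A. (2007).
A Kiefer--Wolfowitz theorem for convex densities.
\emph{IMS Lecture Notes Monogr. Ser.} \textbf{55}, 1--31.

\bibitem[D\"umbgen and M\"osching(2023)]{DM23}
D\"umbgen, L. and M\"osching, A. (2023).
On stochastic orders and total positivity.
\emph{ESAIM Probab. Stat.} \textbf{27}. arXiv:2209.07868.

\bibitem[D\"umbgen and Rufibach(2009)]{DR09}
D\"umbgen, L. and Rufibach, K. (2009).
Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency.
\emph{Bernoulli} \textbf{15}, 40--68.

\bibitem[Durot and Lopuha\"a(2014)]{DL14}
Durot, C. and Lopuha\"a, H.~P. (2014).
A Kiefer--Wolfowitz type of result in a general setting, with an application to smooth monotone estimation.
\emph{Electron. J. Stat.} \textbf{8}, 2479--2513.

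\bibitem[Dykstra et~al.(1995)]{DKR95}
Dykstra, R., Kochar, S. and Robertson, T. (1995).
Inference for likelihood ratio ordering in the two-sample problem.
\emph{J. Amer. Statist. Assoc.} \textbf{90}, 1034--1040.

\bibitem[Eldan et~al.(2020)]{EMZ20}
Eldan, R., Mikulincer, D. and Zhai, A. (2020).
The CLT in high dimensions: quantitative bounds via martingale embedding.
\emph{Ann. Probab.} \textbf{48}, 2494--2524.

\bibitem[Fang et~al.(2021)]{FGS21}
Fang, B., Guntuboyina, A. and Sen, B. (2021).
Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy--Krause variation.
\emph{Ann. Statist.} \textbf{49}, 769--792.

\bibitem[Henzi et~al.(2021)]{HZG21}
Henzi, A., Ziegel, J.~F. and Gneiting, T. (2021).
Isotonic distributional regression.
\emph{J. R. Stat. Soc. Ser. B} \textbf{83}, 963--993.

\bibitem[H\"utter et~al.(2020a)]{HMRR20a}
H\"utter, J.-C., Mao, C., Rigollet, P. and Robeva, E. (2020a).
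Optimal rates for estimation of two-dimensional totally positive distributions.
\emph{Electron. J. Stat.} \textbf{14}, 2600--2652.

\bibitem[H\"utter et~al.(2020b)]{HMRR20b}
H\"utter, J.-C., Mao, C., Rigollet, P. and Robeva, E. (2020b).
Estimation of Monge matrices.
\emph{Bernoulli} \textbf{26}, 3051--3080.

\bibitem[Kiefer and Wolfowitz(1976)]{KW76}
Kiefer, J. and Wolfowitz, J. (1976).
Asymptotically minimax estimation of concave and convex distribution functions.
\emph{Z. Wahrsch. Verw. Gebiete} \textbf{34}, 73--85.

\bibitem[Meyer and Woodroofe(2000)]{MW00}
Meyer, M. and Woodroofe, M. (2000).
On the degrees of freedom in shape-restricted regression.
\emph{Ann. Statist.} \textbf{28}, 1083--1104.

\bibitem[M\"osching and D\"umbgen(2020)]{MD20}
M\"osching, A. and D\"umbgen, L. (2020).
Monotone least squares and isotonic quantiles.
\emph{Electron. J. Stat.} \textbf{14}, 24--49.

\bibitem[M\"osching and D\"umbgen(2024)]{MD24}
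M\"osching, A. and D\"umbgen, L. (2024).
Estimation of a likelihood ratio ordered family of distributions.
\emph{Stat. Comput.} \textbf{34}. arXiv:2007.11521.

\bibitem[Smolyak(1963)]{Sm63}
Smolyak, S.~A. (1963).
Quadrature and interpolation formulas for tensor products of certain classes of functions.
\emph{Soviet Math. Dokl.} \textbf{4}, 240--243.

\bibitem[Tropp(2012)]{Tr12}
Tropp, J.~A. (2012).
User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.} \textbf{12}, 389--434.

\bibitem[Tusn\'ady(1977)]{Tu77}
Tusn\'ady, G. (1977).
A remark on the approximation of the sample DF in the multidimensional case.
\emph{Period. Math. Hungar.} \textbf{8}, 53--55.

\bibitem[Westling et~al.(2023)]{WDS23}
Westling, T., Downes, K.~J. and Small, D.~S. (2023).
Nonparametric maximum likelihood estimation under a likelihood ratio order.
\emph{Statist. Sinica} \textbf{33}, 573--591.

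\end{thebibliography}

\end{document}
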